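# Lower bounds for column selection in wavelet extension frames on smooth domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor product wavelet basis on a box, restricted to a subdomain, is a redundant frame. A sparse QR solver removes the redundancy from the resulting least squares problem by selecting a basis among its $N$ columns. We show that, even on $C^\infty$ domains, no selection keeps the coefficients comparable to those of the minimum norm solution for all right-hand sides. For continuous spline wavelets in $d\ge2$ dimensions and an even oversampling factor, we construct a smooth domain on which the loss is at least of order $N^{(d-1)/(2d)}/\log N$. The exponent is optimal if a conjecture of Goreinov, Tyrtyshnikov and Zamarashkin holds. For $d\ge3$ and even oversampling, an algebraic loss occurs for every compactly supported, Hölder continuous wavelet basis with a compact discrete dual. A second smooth domain, the same for all these wavelets, forces a loss of order $\sqrt{\log N}/\log\log N$ in every dimension $d\ge2$, even without sampling and with arbitrary level-dependent weights. On that domain the frame contains no Riesz basis.

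**Keywords** wavelets, frames, Riesz bases, column selection, sparse QR, oversampling

**Mathematics Subject Classification** 65T60, 65F20, 42C15, 42C40

## 1 Introduction

A simple way to use wavelets on a general domain $\Omega$ is to take a basis on a bounding box and ignore what happens outside $\Omega$. The restricted functions form a frame, and regularized least squares methods approximate accurately in such frames [1]. Coppé and Huybrechs [7] developed this approach for tensor product wavelets sampled on a cartesian grid. With the AZ algorithm [8] and compactly supported discrete duals, they solve the system $Ax\approx b$ with $N$ unknowns in $\mathcal O(N^{3(d-1)/d})$ operations in dimension $d\ge2$.

They also tested a general-purpose sparse QR factorization [10], which needs no study of the structure of $A$. On a disk it returned coefficient norms as large as $10^{12}$, where regularized solutions have norm close to one. They point out that no error analysis is available for this solver. It computes a *basic solution*: it selects a basis among the columns of $A$ and sets the other coefficients to zero. One might therefore hope that better pivots would cure the problem. Ideally, deleting the right wavelets would leave a Riesz basis on $\Omega$.

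We show that neither is possible on all smooth domains. Let $\kappa_N$ be the worst ratio, over all right-hand sides, between the norms of the basic solution and the minimum norm solution, for the *best* choice of columns. We consider compactly supported, Hölder continuous wavelet bases. When the problem is sampled we assume, as in [7], that a compact discrete dual exists. We construct $C^\infty$ domains on which the following bounds hold for all large $N=2^{dJ}$.

- For an even oversampling factor and a symmetric scaling function, such as a B-spline, $\kappa_N\ge cN^{(d-1)/(2d)}/\log N$ if $d\ge2$. Without symmetry, $\kappa_N\ge cN^{1/(2d)}/(\log N)^{3/2}$ if $d\ge3$ (Theorem 3).
- On one domain for each $d\geq2$, independent of the wavelet, $\kappa_N\ge c\sqrt{\log N}/\log\log N$. This holds for any oversampling factor, for the continuous problem, and for any weights that depend on the finest level of a wavelet. The infinite frame contains no Riesz basis of $L^2(\Omega)$ (Theorem 8).

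General results on column selection [11, 12] give $\kappa_N=\mathcal O(N^{(d-1)/d}\log N)$ on smooth domains. A conjecture in [11] would replace this bound by its square root, which matches our first exponent.

Frames without a Riesz basis were found by Seip [17] and by Casazza and Christensen [3]. The example in [3] rests on a linear dependence that is spread evenly over many vectors. Our first construction realizes that idea in one layer of boundary samples. For exponentials, Kozma, Nitzan and Olevskiĭ [13] found a set with no Riesz basis, and Ortega-Cerdà [15] has shown that balls and triangles are such sets; see also Wan [18]. Those arguments exploit translation invariance, which a family of wavelets lacks.

The closest work on wavelets that we know is by Weigt [19]. He proved that the normalized Haar functions whose supports have density at least $p>2/3$ in a set form a Riesz sequence on it. He asked whether the Haar system can always be split into a Riesz sequence on the set and one on its complement. Proposition 4, the model for our second construction, gives a negative answer.

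We define basic solutions and prove the upper bound in §2. The algebraic lower bounds are the subject of §3. The domain without a Riesz basis is constructed in §4, and §5 lists what remains open.

## 2 Wavelets and basic solutions

### 2.1 Wavelets

**Assumption 1.** The real, compactly supported scaling functions $\phi,\tilde\phi\in L^2(\mathbb R)$ generate a biorthogonal multiresolution analysis with finite filters. The associated wavelets $\psi,\tilde\psi$ generate Riesz bases, and $\phi$ is Hölder continuous with exponent $\alpha\in(0,1]$.

This covers the Daubechies wavelets of order at least two, and the CDF spline wavelets of order at least two whose duals are in $L^2$ [4, 9]. We use the standard consequences:

- $\sum_k\phi(\cdot-k)=1$ and $\int\psi=0$.
- The scaling bases of the spaces $V_j$ are uniformly stable.
- The projections $P_j$ onto $V_j$ are uniformly bounded and enlarge supports by $\mathcal O(2^{-j})$.

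Positive constants $c$ and $C$ may change from line to line and never depend on $N$.

For $\lambda=(j,k)$ with $j\geq0$, put $\psi_\lambda=2^{j/2}\psi(2^j\cdot-k)$, $|\lambda|=j$ and $t_\lambda=2^{-j}k$. The functions $\phi(\cdot-k)$ are included among the $\psi_\lambda$, with level $-1$ and $t_\lambda=k$. We fix closed intervals $I_\lambda$, with centre $t_\lambda$ and length $C2^{-|\lambda|}$, that contain the supports of $\psi_\lambda$ and $\tilde\psi_\lambda$.

On $[0,1]^d$ we use periodized tensor products $\psi_{\boldsymbol\lambda}$, with boxes $I_{\boldsymbol\lambda}$ and levels $|\boldsymbol\lambda|=\max_i|\lambda_i|$. For $n=2^J$ there are $N=n^d$ indices with $|\boldsymbol\lambda|<J$. A coefficient vector $x$ defines the function $u_x=\sum x_{\boldsymbol\lambda}\psi_{\boldsymbol\lambda}$.

### 2.2 The approximation problem

Let $\Omega\subset(0,1)^d$ be compact. We consider three operators, of which the first two are those of [7].

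1. The *discrete projection*: $Ax$ lists the values of $u_x$ on $\Omega\cap(qn)^{-1}\mathbb Z^d$, for a fixed integer $q\ge2$.
2. The *continuous projection*: $Ax$ lists the numbers $\langle u_x,\tilde\psi_{\boldsymbol\lambda}\rangle_{L^2(\Omega)}$ for $|\boldsymbol\lambda|<J$.
3. The *restriction*: $Ax=u_x|_\Omega\in L^2(\Omega)$. Here we also allow $N=\infty$.

**Assumption 2.** For the discrete projection, the sequence $b_m=\phi(m/q)$ has a compact discrete dual. That is, $\sum_m b_m\tilde b_{m-qk}=\delta_{0k}$ for a finitely supported sequence $\tilde b$.

For B-splines see [6, Theorem 2.2]. Duals for db2, db3 and db4 with $q=2$ are tabulated in [7], and a dual for $q=2$ serves for every even $q$.

Under Assumption 2, each scaling coefficient of a function in $V_J$ is a linear combination of samples within distance $C/n$. We take the intervals $I_\lambda$ so large that each wavelet coefficient is a linear combination of samples in $I_\lambda$.

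All three operators have the following properties.

- **(K1)** If $u_x$ vanishes on $\Omega$, then $Ax=0$.
- **(K2)** If $Ax=0$, then $u_x$ vanishes almost everywhere at distance more than $C/n$ from $\Omega^c$.

For the two projections, (K2) holds because $Ax$ determines the interior scaling coefficients.

### 2.3 Basic solutions

An index set $\Lambda$ is *basic* if $\ell^2=\ell^2(\Lambda)\oplus\ker A$. Let $T=T_\Lambda$ be the projection onto $\ell^2(\Lambda)$ along $\ker A$, and put
$$
\kappa_N=\inf\{\|T_\Lambda\|:\Lambda\text{ is basic}\}.
$$

For finite $N$, a set is basic when its columns form a basis of the range of $A$. The least squares solution supported on $\Lambda$ is then $TA^\dagger b$. Hence $\|T\|$ is the largest ratio between its norm and that of the minimum norm solution $A^\dagger b$. For $N=\infty$, a set is basic exactly when $\{\psi_{\boldsymbol\lambda}|_\Omega\}_{\boldsymbol\lambda\in\Lambda}$ is a Riesz basis of $L^2(\Omega)$.

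Level-dependent weights are used in [7, §6] to smooth the extension. For any sequence $\omega_j\ge1$, we define $\kappa_N^\omega$ in the same way, using the norm $\|x\|_\omega^2=\sum\omega_{|\boldsymbol\lambda|}^2|x_{\boldsymbol\lambda}|^2$.

If $\Lambda$ is basic, then $z\mapsto z_{\Lambda^c}$ is a bijection from $\ker A$ onto $\ell^2(\Lambda^c)$, with inverse $I-T$. Since $\|T\|\ge1$, this gives
$$
\|z\|\le2\|T\|\,\|z_{\Lambda^c}\|,\qquad z\in\ker A. \tag{1}
$$

**Lemma 1.** *If $\Omega$ has a smooth boundary, then $\kappa_N=\mathcal O(N^{(d-1)/d}\log N)$.*

*Proof.* Let $\mathcal L$ consist of the indices whose boxes come within $C/n$ of $\partial\Omega$. Fix levels $j_1,\dots,j_d$ with minimum $j$. Covering the boundary by $\mathcal O(2^{(d-1)j})$ cubes of side $2^{-j}$ shows that $\mathcal O(2^{j_1+\dots+j_d-j})$ indices of these levels are in $\mathcal L$. Hence $\#\mathcal L=\mathcal O(Jn^{d-1})$.

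By (K1) and (K2), $\ker A$ is the sum of the exterior coordinate axes and a subspace of $\ell^2(\mathcal L)$. Let the columns of $U$ be an orthonormal basis of that subspace. Let $U_S$ be a square submatrix, with row set $S$, of largest absolute determinant. By Cramer's rule the entries of $UU_S^{-1}$ are at most one in modulus, so $\|U_S^{-1}\|\le\#\mathcal L$. Take $\Lambda^c$ to be $S$ together with the exterior indices. Then $\Lambda$ is basic and $\|I-T\|\le\max(1,\|U_S^{-1}\|)$. ∎

This is the maximal volume argument of [11]. It is conjectured there that every real matrix with $m$ rows and orthonormal columns has a maximal square submatrix whose inverse has norm at most $\sqrt m$. If that holds, even up to a constant, the same proof gives $\kappa_N=\mathcal O(N^{(d-1)/(2d)}\sqrt{\log N})$.

### 2.4 The domains

Let $d\ge2$, write $\mathbf t=(\mathbf t',t_d)$, and put $Q=[\frac13,\frac23]^{d-1}$. Fix a $C^\infty$ convex body in $(0,1)^d$ whose intersection with $Q\times\mathbb R$ is $Q\times[\frac14,\frac12]$. For a small smooth function $\eta$ supported in the interior of $Q$, let $\Omega_\eta$ be the domain obtained by replacing this part with
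$$
\{\mathbf t:\ \mathbf t'\in Q,\ \tfrac14\le t_d\le\tfrac12+\eta(\mathbf t')\}.
$$
In our examples $\eta$ is a series that converges in every $C^r$, and initial terms may be omitted. The domains can therefore be taken arbitrarily close to a convex body in the $C^\infty$ topology.

## 3 Algebraic growth for the discrete projection

### 3.1 One layer of samples

Where the boundary is flat and passes through a layer of the grid, an arbitrarily small perturbation can remove any chosen points of that layer. We reserve one patch of the boundary for each level $J$.

Let $X_J=[\frac12+\frac1{J+1},\frac12+\frac1J]$, and let $B_J$ be the product of the middle half of $X_J$ with $[0.45,0.55]^{d-2}$. Let $B_J'$ be the concentric box with half the side lengths. Let $\mathcal G$ be the set of $(d-1)$-variate indices $\boldsymbol\lambda$ of level less than $J$ with $I_{\boldsymbol\lambda}\subset B_J$.

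For $v$ in a tensor power of $V_J$, let $\hat v$ be its vector of wavelet coefficients. Let $\mathcal V(v)$ be the space of functions in the same tensor power that vanish at every grid point where $v$ vanishes. Sampling on the full grid is injective by Assumption 2, so
$$
\mathcal V(v_1\otimes v_2)=\mathcal V(v_1)\otimes\mathcal V(v_2). \tag{2}
$$

**Lemma 2.** *For each large $J$, let $v=v_J\in V_J^{\otimes(d-1)}$ be nonzero and supported in $B_J'$. There is one $C^\infty$ domain $\Omega_\eta$ on which the discrete projection satisfies, for all large $J$,*
$$
2\kappa_N\ge\frac{\|\hat v\|}{\big(\dim\mathcal V(v)\,\|\hat v\|_\infty^2+\|\hat v_{\mathcal G^c}\|^2\big)^{1/2}} .
$$

*Proof.* Let $m_0$ be the smallest $m$ with $b_m\ne0$, and put $y_J=\frac12+m_0/(qn)$. Let $H$ be the set of grid points where $v\ne0$.

Choose a smooth cutoff $\chi_J$ that equals one on $B_J$, is supported in $X_J\times[0.4,0.6]^{d-2}$, and has $\|\chi_J\|_{C^r}\le C_rJ^{2r}$. Choose a smooth $p_J\ge0$ that is positive on $H$, vanishes at the other grid points, and has $\|p_J\|_{C^J}<1/(qn)$. The series
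$$
\eta=\sum_J\chi_J\Big(\frac{m_0}{q2^J}-p_J\Big)
$$
converges in every $C^r$. Let $Y$ be the set of grid heights in $[\frac14,y_J)$. Above a grid point of $B_J$, the samples in $\Omega_\eta$ are at the heights $Y$ if the point is in $H$, and at the heights $Y\cup\{y_J\}$ otherwise.

Let $\mathcal K_1\subset\mathbb R^n$ consist of the wavelet coefficient vectors of the univariate functions that vanish on $Y$. Let $\mathcal K_0\subset\mathcal K_1$ correspond to those that also vanish at $y_J$. The function $\phi(nt-n/2)$ shows that these spaces differ. Hence $\mathcal K_1=\mathcal K_0\oplus\mathbb Re$ for a unit vector $e\perp\mathcal K_0$. Put $r=\dim\mathcal K_0$.

We divide a coefficient vector $x$ into blocks $x_{\boldsymbol\lambda}\in\mathbb R^n$, labelled by the first $d-1$ indices. The kernel of $A$ contains $\hat v\otimes e$. It also contains every vector whose only nonzero block has a label in $\mathcal G$ and lies in $\mathcal K_0$.

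Conversely, let $x\in\ker A$ and $U=\sum x_{\boldsymbol\lambda}\psi_{\boldsymbol\lambda}$. This vector-valued function takes values in $\mathcal K_1$ at the grid points of $B_J$. Therefore $x_{\boldsymbol\lambda}\in\mathcal K_1$ for $\boldsymbol\lambda\in\mathcal G$.

The scalar function $f=\langle U,e\rangle$ vanishes at the grid points of $B_J\setminus H$. Its scaling coefficients in $B_J$ therefore vanish, except within $C/n$ of $H$ or of $\partial B_J$. The terms near $H$ form a function in $\mathcal V(v)$ with the same samples in $B_J$ as $f$, and hence with the same wavelet coefficients on $\mathcal G$. It follows that the restriction of $\ker A$ to the blocks in $\mathcal G$ has dimension at most $r\,\#\mathcal G+\dim\mathcal V(v)$.

Now let $\Lambda$ be basic, and let $r_{\boldsymbol\lambda}$ be the number of elements of $\Lambda^c$ in block $\boldsymbol\lambda$. The map $z\mapsto z_{\Lambda^c}$ is injective on $\ker A$, so $r_{\boldsymbol\lambda}\ge r$ for $\boldsymbol\lambda\in\mathcal G$. It is surjective, so
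$$
\sum_{\boldsymbol\lambda\in\mathcal G}r_{\boldsymbol\lambda}\le r\,\#\mathcal G+\dim\mathcal V(v).
$$
Thus $r_{\boldsymbol\lambda}=r$ for all but at most $\dim\mathcal V(v)$ labels in $\mathcal G$.

In each such block, an element of $\mathcal K_0$ can take arbitrary values on $\Lambda^c$. We subtract these elements from $\hat v\otimes e$ to cancel its entries there. The result is a vector $z\in\ker A$ with
$$
\|z_{\Lambda^c}\|^2\le\dim\mathcal V(v)\,\|\hat v\|_\infty^2+\|\hat v_{\mathcal G^c}\|^2 .
$$
Since $e\perp\mathcal K_0$, we have $\|z\|\ge\|\hat v\|$. The claim follows from (1). ∎

### 3.2 Two long dependencies

We need functions that are almost determined by their zeros on the grid and have no dominant wavelet coefficient. For a symmetric $\phi$ we use the alternating sum of its shifts, which for B-splines is the Euler spline [16]. In general we use a chain along an antidiagonal, where the asymmetries in two coordinates cancel.

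**Theorem 3.** *Let Assumptions 1 and 2 hold, let $q$ be even, and let $A$ be the discrete projection.*

1. *If $\phi$ is symmetric and $d\ge2$, there is a $C^\infty$ domain on which, for all large $N=2^{dJ}$,*
$$
\kappa_N\ge c\,\frac{N^{(d-1)/(2d)}}{\log N}.
$$
2. *If $d\ge3$, there is a $C^\infty$ domain on which, for all large $N=2^{dJ}$,*
$$
\kappa_N\ge c\,\frac{N^{1/(2d)}}{(\log N)^{3/2}}.
$$

*Proof.* 1. Let $v_i$ be the sum of the $\ell_i$ wavelets of level $J-1$ whose intervals lie in the $i$th side of $B_J'$, and let $v=v_1\otimes\dots\otimes v_{d-1}$. Then
$$
\|\hat v\|_\infty=1,\qquad \hat v_{\mathcal G^c}=0,\qquad \|\hat v\|^2\ge cn^{d-1}/J^2 .
$$
By Lemma 2 and (2), it suffices to show that $\dim\mathcal V(v_i)\le C$.

The entries of the wavelet filter sum to zero. Away from the ends of its support, $v_i$ is therefore a multiple of $\sum_k(-1)^k\phi(nt-k)$. Let $\gamma\in\frac12\mathbb Z$ be the centre of symmetry of $\phi$. The terms of this sum cancel in pairs when $nt\in\gamma+\frac12+\mathbb Z$. These are grid points because $q$ is even.

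An element of $\mathcal V(v_i)$ has its nonzero scaling coefficients in a fixed range of $2\ell_i+C$ consecutive indices, by Assumption 2. It vanishes at $2\ell_i-C$ consecutive points of the above form, which we take away from the ends. These conditions are distinct shifts of one finite sequence, and that sequence is nonzero because $\sum_k\phi(\cdot-k)=1$. They are linearly independent, so $\dim\mathcal V(v_i)\le C$.

2. We first claim that $b_mb_{m-qa}\ne0$ for some $m$ and some integer $a\ge1$. Otherwise $\phi$ would equal one at a single integer and at a single half-integer, and would vanish on the rest of $\frac12\mathbb Z$. By the two-scale relation its filter would consist of two equal entries. Then $\phi$ would be a box function, which is not continuous.

Choose such $m$ and $a$ with $a$ maximal. Writing $\phi_{J,k}$ for the normalized scaling basis, put
$$
v_{12}=\sum_{s=0}^{\ell-1}(-1)^s\phi_{J,k_1+as}\otimes\phi_{J,k_2-as}.
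$$
Let $v$ be the tensor product of $v_{12}$ with one wavelet of level $J-1$ in each of the remaining $d-3$ variables. We can arrange that $v$ is supported in $B_J'$ and that $\ell\ge cn/J^2$.

We show that $\dim\mathcal V(v_{12})=1$. Translate so that $k_1=k_2=0$, use integer coordinates on the grid, and let $m_1$ be the largest index with $b_{m_1}\neq0$. The samples of $v_{12}$ are supported in the squares $(qas,-qas)+[m_0,m_1]^2$, $0\le s<\ell$.

Let $c_{kl}$ be the scaling coefficients of a nonzero element of $\mathcal V(v_{12})$. They are supported near these squares. If $(k,l)$ maximizes $k+l$ on their support, then only $c_{kl}$ contributes to the sample at $(qk+m_1,ql+m_1)$. That point must lie in one of the squares, so $k\le as$ and $l\le-as$ for some $s$. In particular $k+l\le0$ on the support. The opposite corner gives $k+l\ge0$. Every point of the support is thus a maximizer, and equals $(as,-as)$ for some $s$.

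Write $c_s=c_{as,-as}$. By the maximality of $a$, the sample at $(m+qas,\ m-qa-qas)$ equals
$$
n\,b_mb_{m-qa}(c_s+c_{s+1}).
$$
For $0\le s\le\ell-2$ this point is a zero of $v_{12}$, so $c_{s+1}=-c_s$. Hence $\dim\mathcal V(v_{12})=1$, and $\dim\mathcal V(v)\le C$ by (2).

The wavelet coefficients of $v_{12}$ form the matrix $WSW^T$, where $W$ is the discrete wavelet transform and $S$ is a signed partial permutation matrix of rank $\ell$. Both $W$ and $W^{-1}$ are uniformly bounded. Hence $\|\hat v\|\ge c\sqrt\ell$, while every row and column of $WSW^T$ has norm at most $C$.

A nonzero coefficient outside $\mathcal G$ has a row or column index whose interval contains an endpoint of the corresponding side of $B_J$. There are $\mathcal O(J)$ such indices, so $\|\hat v_{\mathcal G^c}\|^2\le CJ$. Lemma 2 gives $\kappa_N\ge c\sqrt{\ell/J}$. ∎

Part 1 uses only the finite filters and Assumption 2, not the Riesz property. It therefore also covers the continuous CDF spline wavelets whose duals are not square integrable. The kernel vector in its proof has all its entries at level $J-1$, so the same bound holds for every $\kappa_N^\omega$.

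## 4 A smooth domain without a Riesz basis

The dependencies of §3 are created by the grid. We now find an obstruction in the frame itself. We construct it on the line and then place it in horizontal cross-sections of a smooth domain.

### 4.1 The Haar case

Let $h_I$ equal $-1$ and $1$ on the halves $I_-$ and $I_+$ of a dyadic interval $I\subset[0,1)$. For odd $L$, let $E_1$ be the set of points with a majority of ones among their first $L$ binary digits, and let $E_0$ be its complement. The argument with forced digits below is in the spirit of [14].

**Proposition 4.** *For every partition $D_0\cup D_1$ of the dyadic intervals, there are $i\in\{0,1\}$ and finitely many coefficients $a_I$, $I\in D_i$, such that*
$$
\sum\|a_Ih_I\|_{L^2(E_i)}^2>\big((9/8)^{L/2}-1\big)\Big\|\sum a_Ih_I\Big\|_{L^2(E_i)}^2 .
$$

*Proof.* Call $I$ mixed if it meets both sets, and call the maximal unmixed intervals leaves. We may assume that, for both values of $i$, the functions $h_I|_{E_i}$ with $I\in D_i$ mixed are linearly independent.

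There is one more leaf than there are mixed intervals. One of the two families therefore spans the functions on its set that are constant on leaves. By symmetry we take this set to be $E_1$. Then some $g=1+\sum a_Ih_I$, summed over mixed $I\in D_1$, vanishes on $E_1$.

Suppose $a_I\ne0$, and let $c_\pm$ be the means of $g$ on $I_\pm$. The function $c_-g1_{I_+}-c_+g1_{I_-}$ vanishes on $E_1$. It is a combination of the same Haar functions, and its coefficient at $I$ is $c_+c_-$. Hence $c_+c_-=0$.

Thus $g$ is the density of a random point whose digits are fair coin tosses, except that the next digit is forced at every $I$ with $a_I\ne0$. Let $\mathcal F_k$ consist of the forcing intervals with exactly $k$ forcing ancestors. On them $|a_I|=2^k$.

Obey only the first $k$ forced digits, and toss fair coins afterwards. The point then lands in $E_1$ with probability $\sum_{I\in\mathcal F_k}2^k|I\cap E_1|$. At most $k$ tosses have been changed, so this probability is at least $\mathbb P(S>2k)$, where $S$ is a sum of $L$ independent random signs. Consequently
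$$
\sum\|a_Ih_I\|^2_{L^2(E_1)}\ge\sum_{k\geq0}2^k\,\mathbb P(S>2k)\ge\mathbb E\,2^{S/2}-1=(9/8)^{L/2}-1 .
$$
On the other hand, $\|\sum a_Ih_I\|^2_{L^2(E_1)}=\frac12$. ∎

Placing rescaled copies of these sets, with $L\to\infty$, in disjoint dyadic intervals answers [19, Question 1] in the negative.

For overlapping wavelets the products $g1_{I_\pm}$ are no longer useful. We use $g\psi_\lambda$ instead, and we replace the counting by an estimate in a weighted norm.

### 4.2 A slowly varying weight on a thin set

In §4.2 and §4.3 we work on the real line, $L$ is a large integer, and constants do not depend on $L$. Put
$$
\varepsilon=5\sqrt{\frac{\ln L}{L}},\qquad R(t)=\prod_{i=1}^L\big(1+\varepsilon\cos(2\pi4^it)\big),\qquad w(t)=e^{-\varepsilon|t|}R(t).
$$
The function $R$ is a classical Riesz product [20].

Let $E$ be the union of the cells $4^{-L}[m,m+1]\subset[-2L,2L]$ on which $R$ exceeds $1/L$ somewhere. With $\tau=2^{-4L}$, define
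$$
E^-=\{t:\operatorname{dist}(t,E^c)\ge\tau\},\qquad E^+=\{t:\operatorname{dist}(t,E)\le\tau\}.
$$
Write $w=w_jR_j$, where $R_j$ is the product of the factors with $2i>j$, and put $w_\lambda=w_{|\lambda|}(t_\lambda)$. We write $\lambda\sim\mu$ if $I_\lambda$ meets $I_\mu$, and $\Delta=\big||\lambda|-|\mu|\big|$ for the difference in level of a pair of indices.

**Lemma 5.** *For large $L$ the following hold.*

1. *The set $E^+$ has measure at most $C/L$ in each unit interval. We have $w\le1/L$ outside $E$, and $w$ and all $w_\lambda$ are at most $e^{\varepsilon L}$.*
2. *If $\lambda\sim\mu$, then $|w_\lambda/w_\mu-1|\le C\varepsilon2^{\alpha\Delta/2}$.*
3. *Let $j=|\mu|$. If $f$ is supported in $I_\mu$ and $|f(s)-f(t)|\le M(2^j|s-t|)^\alpha$, then*
$$
\Big|\int f\,(w-w_\mu)\Big|\le C\varepsilon M2^{-j}w_\mu .
$$

*Proof.* We have $|(\ln w_j)'|\le C\varepsilon2^j$ and $|(\ln R)'|\le C\varepsilon4^L$.

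1. The mean of $\sqrt{1+\varepsilon\cos(\theta+r\pi/2)}$ over $r=0,1,2,3$ is at most $1-\varepsilon^2/16$. The factors after the $i$th have period $4^{-i-1}$. Averaging out one factor at a time therefore gives
$$
\int_0^1\sqrt R\le(1-\varepsilon^2/16)^L\le L^{-25/16}.
$$
On $E$ we have $R>1/(2L)$, by the bound on $(\ln R)'$. Markov's inequality gives the measure estimate for $E$, and hence for $E^+$. The pointwise bounds follow from the definition of $E$, from $(1+\varepsilon)^L\le e^{\varepsilon L}$, and from $e^{-\varepsilon L}\le1/L$.

2. The derivative bound and the size of the factors give $|\ln(w_\lambda/w_\mu)|\le C\varepsilon(1+\Delta)$. The claim follows once $\varepsilon$ is small.

3. By telescoping, $R_j-1=\varepsilon\sum_{2i>j}\sigma_i$, where $\sigma_i=\cos(2\pi4^it)R_{2i}$ and $1\le i\le L$. The function $\sigma_i$ changes sign under a shift by $4^{-i}/2$. So every $R_j$ has mean one, and it has a period of at most $2^{-j}$. The same shift gives
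$$
\Big|\int f\sigma_i\Big|=\frac12\Big|\int\big(f(t)-f(t+4^{-i}/2)\big)\sigma_i(t)\,dt\Big|\le CM(2^j4^{-i})^\alpha2^{-j}.
$$
Now write $w-w_\mu=(w_j-w_\mu)R_j+w_\mu(R_j-1)$. For the first term, use $|w_j-w_\mu|\le C\varepsilon w_\mu$ on $I_\mu$ and $|f|\le CM$. For the second, sum the last estimate over $i$. ∎

### 4.3 Stable families on the thin set

Let $\Lambda$ be a set of indices of nonnegative level such that, for all finite sums,
$$
\|c\|\le\frac{c_0}{\varepsilon}\Big\|\sum_{\lambda\in\Lambda}c_\lambda\psi_\lambda\Big\|_{L^2(E^+)} . \tag{3}
$$
Here $c_0>0$ is a small constant that depends only on the wavelet and the intervals $I_\lambda$.

We call a finite sum $g=\sum g_\mu\psi_\mu$ *admissible* if it vanishes on $E^-$ and all its terms of nonnegative level have indices in $\Lambda$. We write $g_{<l}$ for the sum of its terms of level less than $l$.

The gap between $E^-$ and $E^+$ will leave room for a smooth boundary. The next lemma closes it, using exponential weights in the manner of Combes and Thomas [5].

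**Lemma 6.** *If $c_0$ is small and $L$ is large, every admissible $g$ satisfies*
$$
\|g_{<3L}\|_{L^2(E^+)}\le Ce^{-\varepsilon L}\|g\| .
$$

*Proof.* Let $\rho(t)=\operatorname{dist}(t,4^{-L}\mathbb Z)$. Suppose that $|\mu|\ge0$ and that $I_\mu$ misses $\{\rho\le\tau\}$. If $I_\mu\subset E^-$, then $g_\mu=\langle g,\tilde\psi_\mu\rangle=0$. Otherwise $I_\mu$ misses $E^+$, so $\mu\notin\Lambda$ by (3), and again $g_\mu=0$.

For $2L\le l\le4L$, the function $g-g_{<l}$ is therefore supported in $U_l=\{\rho\le C2^{-l}\}$. This set contains $E^+\setminus E^-$. Hence $r_l=g_{<l}1_{E^+}$ is supported in $U_l$ as well.

For $j\ge2L$, let $a_j$ be the norm of the coefficients of level $j$. Let $a_{2L-1}$ be the norm of all coefficients of level less than $2L$. The corresponding part of $g$ lies in $V_{j+1}$. For $l>j$, the support of a scaling function of that space meets $U_l$ in measure $\mathcal O(2^{-l})$. This part therefore has norm at most $C2^{-(l-j)/2}a_j$ on $U_l$.

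Put $\beta_l=\sum_{2L-1\le j<l}2^{-(l-j)/2}a_j$. For $l\le l'$ we obtain
$$
|\langle r_l,r_{l'}\rangle|\le\|r_l\|_{L^2(U_{l'})}\|r_{l'}\|\le C2^{-(l'-l)/2}\beta_l\beta_{l'} . \tag{4}
$$

Let $\theta_j=e^{\varepsilon(L-|j-3L|)}$ and $\Sigma=\sum_{l=2L}^{4L}\theta_l^2\beta_l^2$. Since $\theta_{2L}=\theta_{4L}=1$, summation by parts gives
$$
\sum_{2L\le|\mu|\le4L}(\theta_{|\mu|}-1)g_\mu\psi_\mu=\sum_{l=2L+1}^{4L}(\theta_{l-1}-\theta_l)\,g_{<l}.
$$
We have $|\theta_{l-1}-\theta_l|\le2\varepsilon\theta_l$. Applying (3) to the left side and (4) to the right side yields
$$
\sum_{j=2L}^{4L}(\theta_j-1)^2a_j^2\le Cc_0^2\,\Sigma .
$$
For $\varepsilon\le\frac14$, Young's inequality then gives
$$
\Sigma\le C\sum_{j=2L-1}^{4L}\theta_j^2a_j^2\le Cc_0^2\,\Sigma+C\|g\|^2 .
$$
Thus $\Sigma\le C\|g\|^2$ for small $c_0$, and $\|r_{3L}\|\le C\beta_{3L}\le Ce^{-\varepsilon L}\|g\|$. ∎

We can now show that a stable family cannot cancel a coarse function on $E^-$ at moderate cost.

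**Proposition 7.** *If $c_0$ is small and $L$ is large, every admissible $g$ satisfies*
$$
\sum_ke^{-\varepsilon|k|}\,|\langle g,\tilde\phi(\cdot-k)\rangle|^2\le\frac CL\|g\|^2 .
$$

*Proof.* Normalize so that $\|g\|=1$, and then replace $g$ by $g_{<3L}$. This does not change the left side. We have $\|g\|\le C$, and by Lemmas 5 and 6,
$$
D:=Le^{\varepsilon L}\|g\|^2_{L^2(E^+)}\le\frac CL,\qquad\int g^2w\le\frac CL . \tag{5}
$$
Define
$$
\mathcal E=\sum_\mu w_\mu g_\mu^2,\qquad p_\lambda=2^{-|\lambda|/2}g_{<|\lambda|}(t_\lambda),\qquad\mathcal P=\sum_{\lambda\in\Lambda,\ |\lambda|<3L}w_\lambda p_\lambda^2 .
$$
The left side of the claim consists of the terms of level $-1$ in $\mathcal E$. It suffices to prove that $\mathcal E\le C/L$.

*Step 1: an upper bound for $\mathcal P$.* Let $\lambda\in\Lambda$, $j=|\lambda|$ and $m=2^{-j/2}\psi_\lambda$, so that $|m|\le C$. We split the product $mg$ as in a paraproduct decomposition [2]:
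$$
mg=p_\lambda\psi_\lambda+\sum_{|\mu|>j}m(t_\mu)g_\mu\psi_\mu+e_\lambda,
$$
where
$$
e_\lambda=m\,\big(g_{<j}-g_{<j}(t_\lambda)\big)+m\sum_{|\mu|=j}g_\mu\psi_\mu+\sum_{|\mu|>j}g_\mu\big(m-m(t_\mu)\big)\psi_\mu .
$$
The function $mg-e_\lambda$ is a combination of wavelets in $\Lambda$, with coefficient $p_\lambda$ at $\lambda$. So (3) gives
$$
|p_\lambda|\le\frac{Cc_0}{\varepsilon}\big(\|g\|_{L^2(E^+\cap I_\lambda)}+\|e_\lambda\|\big). \tag{6}
$$

Only indices $\mu\sim\lambda$ contribute to $e_\lambda$. By Hölder continuity, the term with index $\mu$ has norm at most $C2^{-(1/2+\alpha)\Delta}|g_\mu|$ if $|\mu|\le j$, and at most $C2^{-\alpha\Delta}|g_\mu|$ if $|\mu|>j$. Terms of one level have bounded overlap. The Cauchy–Schwarz inequality over the levels gives
$$
\|e_\lambda\|^2\le C\sum_{\mu\sim\lambda}2^{-\alpha\Delta}\min\big(1,2^{|\mu|-j}\big)\,g_\mu^2 .
$$
A fixed $\mu$ has $\mathcal O(\max(1,2^{j-|\mu|}))$ neighbours $\lambda$ of level $j$. For these, $w_\lambda\le C2^{\alpha\Delta/2}w_\mu$ by Lemma 5. Therefore $\sum_\lambda w_\lambda\|e_\lambda\|^2\le C\mathcal E$. Squaring (6) and summing with the weights $w_\lambda$ over the $3L$ levels, we find
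$$
\varepsilon^2\mathcal P\le Cc_0^2(\mathcal E+D). \tag{7}
$$

*Step 2: a lower bound for $\int g^2w$.* Let $\lambda\sim\mu$ with $|\lambda|\le|\mu|$. Put
$$
f=\begin{cases}\psi_\lambda\psi_\mu,&|\lambda|=|\mu|,\\ \big(\psi_\lambda-\psi_\lambda(t_\mu)\big)\psi_\mu,&|\lambda|<|\mu|.\end{cases}
$$
In both cases $\int f=\langle\psi_\lambda,\psi_\mu\rangle$, because $\int\psi_\mu=0$ in the second. Lemma 5(3) applies to $f$ with $M=C2^{|\mu|}2^{-(1/2+\alpha)\Delta}$, and $|\int f|\le C2^{-(1/2+\alpha)\Delta}$. Together with Lemma 5(2), this gives
$$
\int fw=\sqrt{w_\lambda w_\mu}\,\big(\langle\psi_\lambda,\psi_\mu\rangle+F_{\lambda\mu}\big),\qquad|F_{\lambda\mu}|\le C\varepsilon2^{-(1+\alpha)\Delta/2}.
$$
Extend $F$ symmetrically, and by zero to pairs that are not neighbours. Its block between two levels has $\mathcal O(2^\Delta)$ nonzero entries per coarse index and $\mathcal O(1)$ per fine index. The block thus has norm at most $C\varepsilon2^{-\alpha\Delta/2}$, and $\|F\|\le C\varepsilon$.

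Expanding $g^2$ now yields
$$
\int g^2w=\Big\|\sum_\mu\sqrt{w_\mu}\,g_\mu\psi_\mu\Big\|^2+\mathcal O(\varepsilon\mathcal E)+2\sum_{\mu\in\Lambda}g_\mu p_\mu\,2^{|\mu|/2}\!\int\psi_\mu w .
$$
The first term is at least $c\mathcal E$, because the wavelets form a Riesz basis. For $|\mu|\ge0$, Lemma 5(3) gives $2^{|\mu|/2}|\int\psi_\mu w|\le C\varepsilon w_\mu$. By (7), the last term is then at most
$$
C\varepsilon\sqrt{\mathcal E\mathcal P}\le Cc_0(\mathcal E+D)
$$
in modulus. For small $c_0$ and large $L$ we conclude that $\mathcal E\le C\int g^2w+CD$. Now (5) completes the proof. ∎

### 4.4 The domain

A tensor product basis contains functions that are much thinner in one direction than in another. They resolve a ripple of the boundary however low it is, and low ripples are compatible with smoothness.

**Theorem 8.** *For every $d\ge2$ there is a $C^\infty$ domain $\Omega$ with the following property. Let the wavelets satisfy Assumption 1, and let $A$ be any operator of §2.2, with Assumption 2 in the discrete case. Then there are $c>0$ and $N_0$ such that*
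$$
\kappa_N^\omega\ge c\,\frac{\sqrt{\log N}}{\log\log N}
$$
*for all $N=2^{dJ}\ge N_0$ and all weights $\omega$. For $N=\infty$ there is no basic set. In particular, no subfamily of $\{\psi_{\boldsymbol\lambda}|_\Omega\}$ is a Riesz basis of $L^2(\Omega)$.*

*Proof.* For each large $k$, put $L=2^k$ and introduce the coordinate
$$
t=2^{3k}\big(t_1-\tfrac12-2^{-k}\big).
$$
The windows $\{|t|\le L^2/4\}$ are disjoint for different $k$. We use this coordinate to regard $E$ and $E^\pm$ as subsets of the $k$th window, and we rescale functions so that $L^2$ norms are preserved.

Let $\zeta_k(t)$ be the convolution of $1_E$ with a standard mollifier supported in $[-\tau/2,\tau/2]$. The $r$th derivative of $2^{-kL}\zeta_k$ with respect to $t_1$ is at most $C_r2^{-kL+r(3k+4L)}$, which is summable in $k$. We take $\Omega=\Omega_\eta$ with
$$
\eta=\chi(t_2,\dots,t_{d-1})\sum_k2^{-kL}\zeta_k .
$$
Here $\chi$ is a smooth cutoff equal to one near $(\frac12,\dots,\frac12)$, and it is omitted if $d=2$. This domain does not depend on the wavelet.

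Fix a large $k$, put $K=2kL$, and suppose that $J>K$. The value $J=\infty$ is allowed. Let $\Lambda$ be basic, and suppose that $\kappa=\|T_\Lambda\|_\omega$ is at most $c_1/\varepsilon$, for a small constant $c_1$. We derive a contradiction.

Choose $\boldsymbol\mu=(\mu_2,\dots,\mu_d)$ with all levels equal to $K$, such that $\frac12\in I_{\mu_i}$ for $1<i<d$ and
$$
I_{\mu_d}\subset\tfrac12+2^{-kL}\big[\tfrac14,\tfrac34\big].
$$
The indices $(\lambda,\boldsymbol\mu)$ with $|\lambda|<K$ all have the same weight $\omega_K$, which cancels from the estimates below. The length $2^{-K}$ is negligible compared with both $2^{-kL}$ and $2^{-3k}\tau$.

*Step 1: stability.* Let $\Lambda'$ consist of the $\lambda$ with $|\lambda|<K$, $I_\lambda\subset\{|t|\le4L\}$ and $(\lambda,\boldsymbol\mu)\in\Lambda$. For $v=\sum_{\lambda\in\Lambda'}c_\lambda\psi_\lambda$, the function
$$
z=v-P_K(v1_{E^+})=P_K\big(v1_{(E^+)^c}\big)
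$$
vanishes within $\tau/2$ of $E$ and outside the window. So $z\otimes\psi_{\boldsymbol\mu}$ vanishes on $\Omega$. By (K1), $T$ maps the coefficients of $P_K(v1_{E^+})\otimes\psi_{\boldsymbol\mu}$ to those of $v\otimes\psi_{\boldsymbol\mu}$. Hence
$$
\|c\|\le C\kappa\,\|v\|_{L^2(E^+)} . \tag{8}
$$
For small $c_1$, the indices of $\Lambda'$ with level at least $3k$ therefore satisfy (3) in the coordinate $t$.

*Step 2: an admissible function.* Let $\lambda_0$ be the index of level $3k-1$ whose wavelet is $2^{-1/2}\psi(t/2)$. Its norm on $E^+$ is at most $CL^{-1/2}$, by Lemma 5(1). Since
$$
\kappa L^{-1/2}\le c_1/\sqrt{\ln L}, \tag{9}
$$
inequality (8) shows that $(\lambda_0,\boldsymbol\mu)\notin\Lambda$ for large $k$.

Let $x\in\ker A$ be the image under $I-T$ of the unit vector at this index. It has entry one there, and its other nonzero entries are in $\Lambda$. Put
$$
g=\sum_{|\lambda|<K}x_{(\lambda,\boldsymbol\mu)}\psi_\lambda=P_K\int u_x\,\tilde\psi_{\boldsymbol\mu}\,dt_2\cdots dt_d .
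$$
Then $\|g\|\le C\kappa$ and $\langle g,\tilde\psi_{\lambda_0}\rangle=1$. By (K2), $u_x$ vanishes on $\{\operatorname{dist}(t,E^c)\ge3\tau/4\}\times I_{\boldsymbol\mu}$. Hence $g$ vanishes on $E^-$.

Rewrite the terms of level less than $3k$ in the scaling basis of $V_{3k}$. Then discard all terms whose intervals are not contained in $\{|t|\le4L\}$. This changes neither $g$ on $E^+$ nor $\langle g,\tilde\psi_{\lambda_0}\rangle$, and it preserves the bound $\|g\|\le C\kappa$. In the coordinate $t$, the new function $g$ is admissible.

*Step 3: conclusion.* The function $\tilde\psi_{\lambda_0}$ is a fixed finite combination of integer shifts of $\tilde\phi$. Proposition 7 therefore gives $1\le CL^{-1/2}\kappa$, which contradicts (9) for large $k$.

Every basic set thus satisfies $\|T_\Lambda\|_\omega\ge c\sqrt{L/\ln L}$ whenever $J>2k2^k$. For $J=\infty$, letting $k\to\infty$ shows that no basic set exists. For finite $J$, the largest such $k$ has $L\asymp J/\log J$, which gives the stated bound. ∎

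## 5 Concluding remarks

A solver that selects a basis among the columns of the wavelet extension matrix cannot have an $N$-independent bound on its coefficients, relative to the minimum norm solution, on every smooth domain. This is true whatever pivoting strategy it uses. For spline wavelets with even oversampling, the worst growth exponent over smooth domains lies between $(d-1)/(2d)$ and $(d-1)/d$. It equals the smaller value if the conjecture of [11] holds.

The bounds concern exact arithmetic and the worst right-hand side. They do not apply to regularized solvers, which keep the redundancy. Nor do they apply to the sparse AZ algorithm of [7], whose output is not a basic solution for $A$.

Our domains have finely structured, nearly flat boundary pieces, so they do not explain the particular values observed on the disk in [7]. We do not know whether $\kappa_N$ is bounded on the disk. We also leave open whether the rate in Theorem 8 can be made algebraic, and whether that theorem remains true when each restricted wavelet may be normalized separately.
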